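\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\outputs}{\mathsf{outputs}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pos}{\mathrm{pos}}

\begin{document}

\title{Sorting Networks: the End Game Characterized up to Idle Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The End Game Characterized up to Idle Channels}
\institute{}
\maketitle

\begin{abstract}
Codish, Cruz-Filipe and Schneider-Kamp gave a necessary condition, in terms of blocks of channels, on the last layers of a sorting network without redundant comparators. We prove a strictly stronger condition and show that it is also sufficient when the suffix may be surrounded by idle channels. It implies the sharp bound $2^r-1$ on the length of a comparator in the $r$-th layer from the end. For a sufficiently large constant number of layers, the condition is PSPACE-complete to decide, and a suffix on $n$ channels needs $2^{\Theta(n)}$ idle channels in the worst case.
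\end{abstract}

\section{Introduction}

Searches for optimal sorting networks depend on knowing which layers can occur at the two ends of a network. The systematic study of the back end was begun by Codish, Cruz-Filipe and Schneider-Kamp~\cite{endgame}. The comparators after layer $k$ link the channels into connected components, called $k$-blocks. The main theorem of~\cite{endgame}, as stated in the journal version~\cite[Theorem~2]{backagain}, says that in a sorting network without redundant comparators the two channels of a comparator at layer $k$ lie in the same $k$-block or in adjacent ones. This \emph{block theorem} is the strongest general restriction of its kind that we know of. Its consequences for the last two layers were used to settle the optimal depth for $17$ channels~\cite{backagain}, and in later SAT encodings~\cite{fonollosa}. However, two layers can already link all channels into one block, and the theorem then says nothing about the earlier layers. It also gives no way to show that a suffix does occur.

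In this paper we replace the block condition by an exact one. Given a network $S$, start from the sorted permutation and repeatedly exchange two consecutive values, always staying among the inputs that $S$ sorts. Call a comparator \emph{live} if it swaps on some input reached in this way. Our main result, Theorem~\ref{thm:main}, is that \emph{$S$, surrounded by suitably many idle channels, is a suffix of a non-redundant sorting network if and only if all its comparators are live.} Necessity is the easy direction and holds for any number of idle channels, including none. It implies the block theorem and gives a sharp bound on the length of comparators in every layer (Section~\ref{sec:last}). For sufficiency we determine the sets of permutations that are, up to padding, output sets of comparator networks (Section~\ref{sec:real}).

For two layers, liveness turns out to be precisely the condition of~\cite{endgame}. For a large enough constant number of layers it is PSPACE-complete (Theorem~\ref{thm:pspace}), so no efficiently checkable refinement of the block condition can replace it unless $\mathrm{P}=\mathrm{PSPACE}$. Nor can the idle channels be dropped: some suffixes of constant depth on $n$ channels occur in non-redundant sorting networks, but only in ones with $2^{\Omega(n)}$ channels (Theorem~\ref{thm:exp}).

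Several ingredients are borrowed. Exchanging consecutive values and untangling a circuit are classical techniques~\cite[Section~5.3.4]{knuth}. Counting the outputs that a wire can reach is a standard step in depth lower bounds; see~\cite{dkp,kahale}. Our construction of prefixes starts with Batcher's bitonic split~\cite{batcher}, and it uses a gadget in the spirit of the networks of Chung and Ravikumar~\cite{chung}, which sort all binary inputs but one. Parberry~\cite{parberry} encoded formulas in comparator networks to show that verifying a given sorting network is coNP-complete. In our problem the prefix is not given, and we reduce from a reconfiguration problem shown to be hard by van der Zanden~\cite{zanden}, building on~\cite{hearn,wrochna}.

\section{Preliminaries on Sorting Networks}

A \emph{network} $S=L_1;\ldots;L_d$ on $n$ channels consists of $d$ layers, each a set of disjoint comparators $(i,j)$ with $i<j$. Its \emph{depth} is $d$ and its \emph{size} is its number of comparators. The comparator $(i,j)$ \emph{swaps} the values on channels $i$ and $j$ when the former is larger. It is \emph{redundant} if this happens on no input, and a network is \emph{non-redundant} if it has no such comparator. Concatenation is written $P;S$. To \emph{prune} a network with respect to a set of inputs is to delete the comparators that swap on none of them; this does not change the runs on those inputs.

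Networks commute with non-decreasing maps of the values. Hence sorting and redundancy mean the same for binary inputs as for permutations, and we work with permutations $\pi=(\pi_1,\ldots,\pi_n)$ of $\{1,\ldots,n\}$. In particular, $\outputs(S)$ denotes the set of outputs of $S$ on permutations.

For a sequence $x$ we put $x\pi=(x_{\pi_1},\ldots,x_{\pi_n})$. A sequence of distinct numbers has \emph{pattern} $\rho$ if its $i$-th entry is its $\rho_i$-th smallest; if $x$ has pattern $\rho$, then $x\pi$ has pattern $\rho\pi$. Let $\tau_k$ be the transposition of $k$ and $k+1$, so that $\tau_k\pi$ arises from $\pi$ by exchanging the \emph{values} $k$ and $k+1$. We call $\pi$ and $\tau_k\pi$ \emph{neighbours}. A \emph{walk} is a sequence of permutations in which consecutive terms are equal or neighbours, and its length is its number of steps. A set is \emph{connected} if any two of its elements are joined by a walk inside it. Every permutation is joined to the identity $\id$ by a walk of length at most $\binom n2$.

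The next two lemmas are standard.

\begin{lemma}\label{lem:walk}
If the values $k$ and $k+1$ meet at a comparator when $S$ runs on $\pi$, then $S(\tau_k\pi)=S(\pi)$; otherwise $S(\tau_k\pi)=\tau_kS(\pi)$. Thus $S$ maps walks to walks, and $\outputs(S)$ is connected and contains $\id$.
\end{lemma}
\begin{proof}
Every other value compares in the same way with $k$ and with $k+1$. So the two runs differ by $\tau_k$ until these values meet, and agree afterwards. Also $S(\id)=\id$.\qed
\end{proof}

In constructions it is convenient to forget the channels. A \emph{circuit} is an acyclic arrangement of gates, each with two incoming wires and with two outgoing wires that carry the minimum and the maximum. Wires do not branch, and the input and output wires may be numbered arbitrarily.

\begin{lemma}\label{lem:untangle}
Let $G$ be a circuit with $G(\sigma)=\id$ for some permutation $\sigma$. After renumbering its inputs so that $\sigma$ becomes $\id$, the circuit is a network of the same depth. A comparator of this network swaps on an input exactly when its incoming wires are ordered differently than on $\sigma$.
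\end{lemma}
\begin{proof}
Assign each wire to the channel whose number it carries on $\sigma$. A gate with incoming wires on channels $i<j$ then has its minimum on channel $i$ and its maximum on channel $j$, and output wire $i$ is on channel $i$.\qed
\end{proof}

\section{The Last Layers of a Sorting Network}\label{sec:last}

We begin with the necessary condition. It refers only to the suffix.

\begin{definition}
The \emph{basin} $B(S)$ of a network $S$ is the connected component of $\id$ in the set of permutations sorted by $S$. A comparator of $S$ is \emph{live} if it swaps on some input in $B(S)$, and its \emph{delay} is then the least length of a walk in $B(S)$ from $\id$ to such an input. If all comparators are live, we call $S$ live and write $\delta(S)$ for the largest delay ($0$ if there are no comparators).
\end{definition}

\begin{lemma}\label{lem:nec}
If $P;S$ is a non-redundant sorting network on $N$ channels, then $S$ is live and $\delta(S)\le\binom N2$.
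\end{lemma}
\begin{proof}
Let $c$ be a comparator of $S$, and let $\pi$ be an input of $P;S$ on which $c$ swaps. Take a walk of length at most $\binom N2$ from $\id$ to $\pi$. Its image under $P$ is a walk from $\id$ to $P(\pi)$, and $S$ sorts all its terms.\qed
\end{proof}

To compare this with the block theorem, we use a directed version of blocks. For a network of depth $d$, define the \emph{cone} $K_k(i)$ of channel $i$ after layer $k$ by $K_d(i)=\{i\}$ and
\[
K_{k-1}(i)=\begin{cases}
K_k(i)\cup K_k(j)&\text{if layer $k$ compares $i$ with $j$,}\\
K_k(i)&\text{if layer $k$ does not use $i$.}
\end{cases}
\]
The value on channel $i$ after layer $k$ leaves the network on a channel in $K_k(i)$. This cone contains $i$, has at most $2^{d-k}$ elements, and lies in the $k$-block of $i$.

\begin{theorem}\label{thm:cones}
Let $S$ be a live network, for instance a non-redundant sorting network or a suffix of one. For every comparator $(i,j)$ at layer $k$ there is a $v$ with $v\in K_k(i)$ and $v+1\in K_k(j)$. Moreover, every cone is an interval.
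\end{theorem}
\begin{proof}
The comparator does not swap on $\id$. So there are neighbours $\pi$ and $\tau_v\pi$ in $B(S)$ such that it swaps on the second but not on the first. By Lemma~\ref{lem:walk}, the sequences entering layer $k$ in these two runs differ by $\tau_v$. Since $\tau_v$ changes the relative order of no pair of values except $v$ and $v+1$, on input $\pi$ the comparator receives $v$ on channel $i$ and $v+1$ on channel $j$. It leaves them there, and they end on channels $v$ and $v+1$ because $\pi$ is sorted. This proves the first claim. The second follows by downward induction on $k$: each union in the definition joins two intervals that overlap or are adjacent.\qed
\end{proof}

As cones lie inside blocks, the block theorem follows. The new condition is strictly stronger from three layers on.

\begin{example}\label{ex:brick}
The two layers $\{(2,3),(4,5),\ldots\};\{(1,2),(3,4),\ldots\}$ form a single block, so the block theorem allows any of the $n^{\Omega(n)}$ possible layers in front of them. For $n=6$, Theorem~\ref{thm:cones} excludes the comparator $(1,6)$ there, since the cones of its channels are $\{1,2\}$ and $\{5,6\}$.
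\end{example}

The cases $r=1$ and $r=2$ of the following bound on $j-i$ are in~\cite{endgame}.

\begin{corollary}\label{cor:span}
In a non-redundant sorting network on $n$ channels, every comparator $(i,j)$ in the $r$-th layer from the end satisfies $j-i\le2^r-1$. Hence there are at most $2^{nr(r+1)/2}$ possibilities for the last $r$ layers. For all $r\ge1$ and $n\ge2^r$, some such network attains $j-i=2^r-1$.
\end{corollary}
\begin{proof}
The union of the cones of $i$ and $j$ after this layer is an interval of at most $2^r$ channels that contains $i$ and $j$. The layer is determined by recording for each $i$ the difference $j-i$ if it has a comparator $(i,j)$, and $0$ otherwise. So it has at most $2^{rn}$ forms, and the count follows.

For sharpness put $q=2^r$. For $j=n,\ldots,q+1$ apply $(1,j),\ldots,(j-1,j)$. This puts the $n-q$ largest values in place, and does nothing if they are there already. Then sort both halves of the first $q$ channels and apply the bitonic merger~\cite{batcher}, which has $r$ layers, the first being $\{(i,q+1-i):i\le q/2\}$. The comparator $(1,q)$ swaps when the first half holds the larger values, so it survives the deletion of redundant comparators. It is then followed by at most $r-1$ non-empty layers, and by the bound just proved by exactly $r-1$.\qed
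\end{proof}

\section{Realization}\label{sec:real}

We now turn to the converse of Lemma~\ref{lem:nec}. For $a,b\ge0$, let $S^{a,b}$ be $S$ with $a$ idle channels added above it and $b$ below it. Likewise, put
\[
\pi^{a,b}=(1,\ldots,a,\ a+\pi_1,\ldots,a+\pi_n,\ a+n+1,\ldots,a+n+b).
\]
The permutations sorted by $S^{a,b}$ are exactly the $\pi^{a,b}$ with $\pi$ sorted by $S$. So idle channels affect neither liveness nor delays.

\begin{definition}
A network $S$ on $n$ channels is an \emph{ending} if $P;S^{a,b}$ is a non-redundant sorting network for some $a$, $b$ and $P$. The least possible value of $a+n+b$ is then denoted by $N(S)$.
\end{definition}

The prefix $P$ may use all the channels. It must produce enough of $B(S)$ to make every comparator of $S$ swap, and nothing outside $B(S)$. We build it from three gadgets, all acting on distinct values.

A \emph{valley} is a sequence that first decreases and then increases; either part may be empty. Within any stretch of consecutive positions of a valley, the $n$ smallest values occupy consecutive positions.

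\begin{lemma}\label{lem:valley}
There is a circuit on $2M$ wires that always delivers the $M$ largest values as a valley on $M$ specified wires. Every arrangement of these values as a valley occurs.
\end{lemma}
\begin{proof}
Sort one half of the input into $u_1<\cdots<u_M$ and the other into $w_1>\cdots>w_M$, and compare $u_i$ with $w_i$ for every $i$. There is a $p$ such that $u_i<w_i$ exactly for $i\le p$. The maxima are $w_1,\ldots,w_p,u_{p+1},\ldots,u_M$, which is a valley. They exceed all the minima, because $\max(u_p,w_{p+1})<\min(w_p,u_{p+1})$, where undefined terms are omitted. To obtain a given valley, put its decreasing part in the half $w$, the rest in the half $u$, and fill up both halves with the small values.\qed
\end{proof}

\begin{lemma}\label{lem:switch}
For $1\le k<\ell$ there is a circuit on $\ell$ wires, with one distinguished input, whose output has pattern $\tau_k$ if the distinguished value is among the $k$ smallest, and is sorted otherwise.
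\end{lemma}
\begin{proof}
Sort the other inputs into $y_1<\cdots<y_{\ell-1}$ and send $y_k$ to output $k$. Sort all remaining values, including the distinguished one, onto the other outputs. The rank of $y_k$ is $k+1$ if the distinguished value is among the $k$ smallest, and $k$ otherwise.\qed
\end{proof}

The third gadget merges sorted lists, yet lets an unsorted list pass intact if it lies entirely below the other.

\begin{lemma}\label{lem:merge}
There is a circuit with two input lists $x$ and $y$ of length $n$ whose first $n$ outputs behave as follows.
(i)~If all entries of one list are smaller than all entries of the other, they carry the smaller list in its original order.
(ii)~If both lists are sorted, they carry the $n$ smallest values in increasing order.
\end{lemma}
\begin{proof}
In round $h=0,\ldots,n-1$, compare $x_{i+h}$ with $y_i$ for $1\le i\le n-h$, putting the minimum in $x_{i+h}$. The first $n$ outputs are the final $x$. In case~(i), round $0$ puts the smaller list in $x$ and the later rounds do nothing.

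In case~(ii) we claim that after round $h$ both lists are sorted; clearly $x_{i+h}<y_i$ then holds for $i\le n-h$. The parts of the lists that take part in a round stay sorted, being the entrywise minimum and maximum of two sorted sequences. For $h\ge1$ it remains to check the two junctions with the other parts. Before the round we have $x_h<\min(x_{h+1},y_1)$ and $y_{n-h+1}>\max(x_n,y_{n-h})$, by round $h-1$, and this is what is needed. After the last round $x_n<y_1$, which gives~(ii).\qed
\end{proof}

\begin{lemma}\label{lem:real}
Let $\id=\rho_0,\rho_1,\ldots,\rho_m$ be a walk of permutations of $\{1,\ldots,n\}$. There are $a,b$ and a network $P$ on $a+n+b\le(4m+2)n$ channels with $\outputs(P)=\{\rho_0^{a,b},\ldots,\rho_m^{a,b}\}$.
\end{lemma}
\begin{proof}
Deleting steps that do not move, we may assume $\rho_t=\tau_{k_t}\rho_{t-1}$ for $1\le t\le m$. Put $M=(2m+1)n$, apply Lemma~\ref{lem:valley}, and cut the positions of the valley into consecutive segments $Z_0,\ldots,Z_{2m}$ of length $n$. The location of the bottom of the valley will select a term of the walk.

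We construct lists $R_0,\ldots,R_m$ of $n$ wires each. The list $R_0$ is obtained by sorting $Z_0$. For $t\ge1$, let $Y_t=Z_{2t-1}\cup Z_{2t}$ and proceed as follows.
\begin{enumerate}
\item Sort $Z_{2t}$. Apply Lemma~\ref{lem:switch} to $Y_t$, with $k=k_t$ and with the minimum of $Z_{2t}$ as distinguished input. Let $y$ be the first $n$ outputs. As $k_t<n$, the list $y$ holds the $n$ smallest values of $Y_t$, with pattern $\id$ or $\tau_{k_t}$.
\item Apply Lemma~\ref{lem:merge} to $x=R_{t-1}\rho_{t-1}^{-1}$ and $y$. Let $x'$ be the first $n$ outputs, and put $R_t=x'\rho_{t-1}$.
\end{enumerate}
The multiplications by $\rho_{t-1}^{\pm1}$ are fixed rearrangements of wires.

Let $E_t$ be the set of positions, in the original valley, of the $n$ smallest values in $Z_0\cup\cdots\cup Z_{2t}$. It is an interval. We prove by induction on $t$ that
\begin{quote}
$R_t$ holds the values at $E_t$; its pattern is one of $\rho_0,\ldots,\rho_t$; and its pattern is $\rho_t$ if $E_t=Z_{2t}$.
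\end{quote}
This is clear for $t=0$. For $t\ge1$ there are three cases.

\emph{(a) $E_t$ is disjoint from $Y_t$.} Then $E_t=E_{t-1}$ and $x$ lies entirely below $y$. So $x'=x$ and $R_t=R_{t-1}$.

\emph{(b) $E_t\subseteq Y_t$.} Then $y$ lies entirely below $x$, so $R_t=y\rho_{t-1}$, which has pattern $\rho_{t-1}$ or $\tau_{k_t}\rho_{t-1}=\rho_t$. If $E_t=Z_{2t}$, the distinguished value is the smallest in $Y_t$, and the pattern is $\rho_t$.

\emph{(c) Neither holds.} Then the interval $E_t$ contains the last position of $Z_{2t-2}$ and the first position of $Z_{2t-1}$. The former also belongs to $E_{t-1}$, an interval of $n$ positions, so $E_{t-1}=Z_{2t-2}$. By induction $R_{t-1}$ has pattern $\rho_{t-1}$, so $x$ is sorted. In the same way, the $n$ smallest values of $Y_t$ occupy $Z_{2t-1}$. The distinguished value is not among them, so $y$ is sorted too. By Lemma~\ref{lem:merge}(ii), $R_t$ holds the values at $E_t$ and has pattern $\rho_{t-1}$.

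This completes the induction. To finish the circuit, sort the $M$ values outside the valley onto the first $M$ outputs, let $R_m$ be the next $n$ outputs, and sort all other wires onto the last $M-n$. With $a=M$ and $b=M-n$, every output has the form $\rho_t^{a,b}$. Each $\rho_t^{a,b}$ occurs: if the $n$ smallest values of the valley occupy $Z_{2t}$, then $R_t$ has pattern $\rho_t$ and case~(a) applies at all later steps. In particular $\id$ is an output, so Lemma~\ref{lem:untangle} turns the circuit into a network with the same outputs.\qed
\end{proof}

A connected set is covered by a walk, so Lemmas~\ref{lem:walk} and~\ref{lem:real} give the following.

\begin{theorem}\label{thm:outputs}
Let $X$ be a set of permutations of $\{1,\ldots,n\}$. There are $a,b$ and a network $P$ with $\outputs(P)=\{\pi^{a,b}:\pi\in X\}$ if and only if $X$ is connected and contains $\id$.
\end{theorem}

We can now prove the main result.

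\begin{theorem}\label{thm:main}
A network $S$ is an ending if and only if it is live. In that case, if $S$ has $n$ channels and size $s$, then
\[
\sqrt{2\delta(S)}\ \le\ N(S)\ \le\ n\cdot\min\{8s\,\delta(S)+2,\ 2^{s+3}\}.
\]
\end{theorem}
\begin{proof}
Necessity and the lower bound are Lemma~\ref{lem:nec} applied to $S^{a,b}$.

Let $S$ be live. Choose a walk in $B(S)$ that starts at $\id$ and contains, for each comparator, an input on which it swaps. Let $P$ be given by Lemma~\ref{lem:real}, and delete its redundant comparators, which does not change its outputs. Then $P;S^{a,b}$ sorts, since the walk lies in $B(S)$, and it is non-redundant by the choice of the walk.

It remains to bound the length $m$ of the walk. Going to a nearest suitable input for each comparator and back gives $m\le2s\,\delta(S)$. Alternatively, an input sorted by $S$ is determined by the set of comparators that swap on it, so $|B(S)|\le2^s$. A traversal of a spanning tree of $B(S)$ therefore gives $m\le2(2^s-1)$. In both cases $N(S)\le(4m+2)n$.\qed
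\end{proof}

Thus every necessary condition on suffixes that is unaffected by idle channels is a consequence of liveness. For two layers, the conditions of~\cite{endgame} were already complete.

\begin{corollary}\label{cor:two}
A network $L_1;L_2$ is an ending if and only if all comparators of $L_2$ have the form $(i,i+1)$ and each comparator of $L_1$ joins two distinct adjacent $1$-blocks.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:cones}, since a comparator of $L_1$ inside a $1$-block would make its copy in $L_2$ redundant. Conversely, consider the permutations that map each $1$-block to itself. They form a connected set, are left unchanged by $L_1$, and are sorted by $L_2$. So they lie in the basin, and the comparators of $L_2$ are live. For $(i,j)\in L_1$, let $v$ be the last channel in the block of $i$. One of these permutations has $\pi_i=v$ and $\pi_j=v+1$. Its neighbour $\tau_v\pi$ is sorted by Lemma~\ref{lem:walk}, and $(i,j)$ swaps on it.\qed
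\end{proof}

\section{Implications for Recognizing Endings}\label{sec:hard}

One might hope for a description like Corollary~\ref{cor:two} for every fixed number of layers, since by Corollary~\ref{cor:span} all comparators are then short. In this section we show that basins of networks of constant depth can nevertheless simulate long computations.

A CNF formula with ordered variables has \emph{bandwidth} at most $\beta$ if the variables of each clause lie among $\beta$ consecutive ones. We assume that no clause is repeated or contains a literal together with its negation. A \emph{flip sequence} is a sequence of satisfying assignments in which consecutive terms differ in at most one variable. An \emph{instance} consists of a formula $\varphi$ on $x_1,\ldots,x_p$, a satisfying assignment $\alpha$, and a target variable $x_t$ that is false in $\alpha$. Its \emph{distance} is the least number of steps of a flip sequence from $\alpha$ that makes $x_t$ true, or $\infty$ if there is none.

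\begin{lemma}\label{lem:reduction}
For every $\beta$ there are a constant $r$ and a polynomial-time algorithm that maps an instance with $p$ variables and bandwidth at most $\beta$ to a network $S$ of depth at most $r$ on $O(p)$ channels. The network is live if and only if the distance is finite, and then $\delta(S)$ is at least the distance.
\end{lemma}

The next two subsections prove this. Throughout, \emph{bounded} means bounded in terms of $\beta$ alone.

\subsection{Encoding a Formula}

We first add variables that switch off all clauses once the target has been reached. Let $\psi$ be the formula on $x_1,w_1,\ldots,x_p,w_p$, where $p\ge2$, with the following clauses:
\begin{itemize}
\item $C\vee w_i$ for each clause $C$ of $\varphi$, where $x_i$ is the last variable of $C$;
\item $D_i=\neg w_i\vee w_{i-1}\vee w_{i+1}$ for $1\le i\le p$, where $w_0$ and $w_{p+1}$ are omitted and $D_t$ has the additional literal $x_t$.
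\end{itemize}
It has bounded bandwidth. Extend $\alpha$ by making every $w_i$ false. While $x_t$ is false, the clauses $D_i$ prevent any $w_i$ from being the first to become true. Therefore:
\begin{equation}\label{eq:flip}
\parbox{0.85\textwidth}{a flip sequence of $\psi$ from $\alpha$ that makes $x_t$ true has at least as many steps as the distance of the instance.}
\end{equation}

Call the variables and clauses of $\psi$ \emph{stations}. List the variables in order, insert each clause after its last variable and before the next variable, and give the stations the \emph{positions} $2,4,\ldots,2U$. There is a bounded integer $\gamma$ such that $0<\pos(C)-\pos(z)\le\gamma$ whenever the variable $z$ occurs in the clause $C$.

A \emph{state} $\xi$ assigns to each variable $z$ an integer $\xi(z)\in[-\gamma,\gamma]$, and we put $\xi(\neg z)=-\xi(z)$. A literal $\lambda$ \emph{holds} if $\xi(\lambda)=\gamma$, and $\xi$ is \emph{admissible} if every clause has a literal that holds. A \emph{move} passes between two admissible states that differ by $1$ in one variable. Let $\xi_0$ be the state in which the literals true under $\alpha$ hold.

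\begin{lemma}\label{lem:release}
Suppose that the distance is finite. If $\xi$ is admissible and $V$ is a set of fewer than $\lfloor p/2\rfloor$ variables, then some state reachable from $\xi_0$ by moves agrees with $\xi$ on $V$.
\end{lemma}
\begin{proof}
Call an admissible state \emph{released} if $w_i$ and $w_{i+1}$ hold for some $i$. From such a state we can raise the other $w_j$ to $\gamma$ one after another, working outwards: the only clause containing $\neg w_j$ is $D_j$, and one of $w_{j\pm1}$ already holds. After that the $x_j$ can move freely. So all released states are reachable from one another.

They are also reachable from $\xi_0$. A flip between satisfying assignments is simulated by $2\gamma$ moves, since every clause has a true literal that does not involve the flipped variable. So we can make $x_t$ hold, then $w_t$, and then one of $w_{t\pm1}$.

Finally, choose $i$ with $w_i,w_{i+1}\notin V$. Resetting both to $\gamma$ in $\xi$ gives a released state.\qed
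\end{proof}

Next we represent states by inputs. Let $\lambda$ be one of the two literals of a variable $z$, and let $C_1,\ldots,C_q$ be the clauses containing $\lambda$, in order of position ($q=0$ is allowed). We give $\lambda$ a \emph{group} of $q+1$ input wires with \emph{base} $\pos(z)$. In state $\xi$ they carry
\[
\min(h,\pos(C_1))\le\cdots\le\min(h,\pos(C_q))\le h,
\qquad h=\pos(z)+\max(\xi(\lambda),0).
\]
These values lie between the base and the base plus $\gamma$. Choose a bounded $W$ such that at most $W$ group wires have their base in any $\gamma+1$ consecutive integers. For each of $3,5,\ldots,2U-1$, add $W$ \emph{filler} wires that carry this number in every state. In total there are $n=O(p)$ wires, carrying a vector $v(\xi)\in\mathbb Z^n$.

A permutation $\pi$ \emph{refines} a vector $v$ if $v_e<v_{e'}$ implies $\pi_e<\pi_{e'}$. Equivalently, $v$ is the image of $\pi$ under a non-decreasing map of the values. Let $T(\xi)$ be the set of refinements of $v(\xi)$, and let $\Lambda$ be the union of the sets $T(\xi)$ over all admissible $\xi$.

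\begin{lemma}\label{lem:lift}
If $\xi$ is reachable from $\xi_0$, then every element of $T(\xi)$ is joined to every element of $T(\xi_0)$ by a walk in $\Lambda$.
\end{lemma}
\begin{proof}
Each $T(\xi)$ is connected, as its elements arise from one another by permuting values within fixed intervals. It therefore suffices to show that the vectors $v,v'$ of two states related by a move have a common refinement. We may name them so that all entries of $v'-v$ are $0$ or $1$. The entries being integers, no two wires are ordered strictly and oppositely by $v$ and $v'$. So any refinement of $v+v'$ refines both.\qed
\end{proof}

We now describe a circuit $G$ in four stages.

\medskip\noindent\emph{Stage 1.} Sort each group. Send its $j$-th smallest value to the station $C_j$, for $j\le q$, and its largest value, its \emph{top}, to the station $z$.

\medskip\noindent\emph{Stage 2.} Each station sorts the values it receives. A variable receives two tops and uses a single gate. \emph{Mark} the largest output wire of each clause and the smaller output wire of each variable. On $v(\xi)$ with $\xi$ admissible, the marked wire of every station carries exactly the position of that station.

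\medskip\noindent\emph{Stage 3.} The \emph{home} of an unmarked wire is the position of its station, or its value if it is a filler. List the unmarked wires by increasing home. On $v(\xi)$ each carries a value within $\gamma$ of its home, and boundedly many wires share a home. So there is a bounded $\Delta$ such that wires at least $\Delta$ places apart in the list are in strictly increasing order on every $v(\xi)$, and hence on every $\pi\in\Lambda$. Cut the list into pieces of $\Delta$ wires, the last possibly shorter. Sort pieces $1$ and $2$ together, $3$ and $4$ together, and so on; then do the same with $2$ and $3$, with $4$ and $5$, and so on. A piece without a partner is sorted alone.

\medskip\noindent\emph{Stage 4.} Let $\mu(y)$ be the number of group wires with base at most $y$. The \emph{window} of the $u$-th station is the set of integers
\[
I_u=\{\,j:\ (u-1)W+\mu(2u-\gamma-1)<j\le(u-1)W+\mu(2u)\,\}.
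\]
Since $\mu(2u)\le W+\mu(2u-\gamma-1)$, the windows are disjoint and in increasing order, and each has at most $W$ elements. At least $(u-1)W+\mu(2u-\gamma-1)$ entries of $v(\xi)$ are smaller than $2u$, and at most $(u-1)W+\mu(2u)$ entries are at most $2u$. Hence on every $\pi\in\Lambda$ the $u$-th marked wire carries a value in $I_u$; in particular $I_u$ is not empty. Put this wire in place $\min I_u$, and put the unmarked wires, in order, in the remaining places of $\{1,\ldots,n\}$. Then sort each window. The places are the outputs of $G$.

\begin{lemma}\label{lem:sorts}
The circuit $G$ has bounded depth and sorts every $\pi\in\Lambda$.
\end{lemma}
\begin{proof}
There are five rounds, each sorting disjoint sets of bounded size, so the depth is bounded. Let $\pi\in\Lambda$, and replace the values entering Stage~3 by $0$s and $1$s according to any threshold. If the result is unsorted, the stretch from the first $1$ to the last $0$ lies within two consecutive pieces. Sorting consecutive wires does not enlarge this stretch, and one of the two rounds removes it. So Stage~3 sorts the unmarked wires.

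The unmarked values omit exactly one number from each window and no other number, and the same is true of the places they receive in Stage~4. The increasing bijection between these two sets fixes all numbers outside the windows and keeps the others in their windows. Sorting the windows thus yields $\id$.\qed
\end{proof}

\subsection{Pruning the Encoding}

Let $r$ be the bound on the depth of $G$. As $r$ depends only on $\beta$, we may assume that $\lfloor p/2\rfloor>2^r$, by adding unused variables to $\varphi$ beforehand. Fix $\sigma\in T(\xi_0)$ and use Lemma~\ref{lem:untangle} to regard $G$ as a network, with $\sigma=\id$. Let $S$ be $G$ pruned with respect to $\Lambda$. It runs like $G$ on $\Lambda$, and so sorts $\Lambda$.

\begin{proof}[of Lemma~\ref{lem:reduction}]
\emph{Computing $S$.} Whether a comparator $c$ of $G$ swaps depends only on the relative order of at most $2^r$ input wires. Let $V_c$ be the set of the at most $2^r$ variables whose groups contain one of these wires. The orders that $T(\xi)$ induces on these wires are all the orders compatible with their values in $v(\xi)$, and so depend only on the restriction of $\xi$ to $V_c$. There are boundedly many restrictions and orders. Dynamic programming along the variables of $\psi$ decides in polynomial time whether a restriction extends to an admissible state. Hence we can decide in polynomial time whether $c$ is kept.

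\emph{If the distance is finite, then $S$ is live.} A comparator $c$ of $S$ swaps on an element of $T(\xi)$ for some admissible $\xi$. By Lemma~\ref{lem:release}, some reachable state $\xi'$ agrees with $\xi$ on $V_c$. Then $c$ swaps on an element of $T(\xi')$, and $T(\xi')\subseteq B(S)$ by Lemma~\ref{lem:lift}.

\emph{Decoding the basin.} For the converse we must also handle inputs outside $\Lambda$. Note first that Stage~1 of $S$ still sorts each group on every input. Indeed, every literal $\lambda$ has $\xi(\lambda)\le0$ in some admissible state: take $\xi_0$ if $\lambda=w_i$, and otherwise the state with all $w_j$ at $\gamma$ and all $x_j$ at $0$. In that state the wires of its group carry equal values, so $\Lambda$ presents them in every order. Of the pruned sorters in the later stages we use only that each permutes the values it receives.

For a permutation $\pi$, let $A(\pi)$ be the assignment in which a literal is true when its top exceeds the top of its negation. By Lemma~\ref{lem:walk}, passing to a neighbour of $\pi$ changes the relative order of at most one pair of wires after Stage~1. So it changes $A(\pi)$ in at most one variable. Also $A(\id)=\alpha$.

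Suppose that $S$ sorts $\pi$. The value on a marked wire leaves the network in the window of its station, so it belongs to that window. Let $C$ be a clause. Its marked wire carries a value from the group of one of its literals $\lambda$, with variable $z$ say. The window of $C$ comes after that of $z$, so the top of $\lambda$ exceeds every element of the window of $z$. The marked wire of $z$ must therefore carry the top of $\neg\lambda$, which is thus the smaller top. Hence $\lambda$ is true in $A(\pi)$. It follows that $A$ maps walks in $B(S)$ to flip sequences of $\psi$.

\emph{If $S$ is live, then the distance is at most $\delta(S)$.} Let $c$ be the gate of the station $x_t$. By Lemma~\ref{lem:untangle}, it swaps on $\pi$ exactly when $x_t$ is true in $A(\pi)$. It is kept in $S$, because the state with all variables at $\gamma$ is admissible. A walk witnessing its delay is mapped by $A$ to a flip sequence from $\alpha$ that makes $x_t$ true, and~\eqref{eq:flip} applies.\qed
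\end{proof}

\subsection{Complexity and the Number of Idle Channels}

We use the following result of van der Zanden~\cite[Theorem~10]{zanden}. Consider cubic graphs in which the edges at each vertex have weights $2,2,2$ or $1,1,2$. An orientation is \emph{legal} if every vertex has incoming weight at least $2$. Given a legal orientation and an edge, we ask whether that edge can be reversed by reversing one edge at a time through legal orientations. There is a constant $\kappa$ such that this problem is PSPACE-complete for graphs whose vertices can be ordered with adjacent vertices at most $\kappa$ places apart. For fixed $\kappa$, such an order can be found in polynomial time~\cite{saxe}.

\begin{theorem}\label{thm:pspace}
For every sufficiently large fixed $r$, it is PSPACE-complete to decide whether a network of depth at most $r$ is an ending.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} we have to decide liveness. For each comparator, a walk in the basin can be guessed step by step in polynomial space, so the problem is in $\mathrm{NPSPACE}=\mathrm{PSPACE}$.

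For hardness, take a graph as above and introduce for each edge a variable saying that it is reversed. Legality at a vertex is expressed by clauses on its three edges. If the edges are ordered by their earlier endpoints, the resulting formula has bandwidth at most $3(\kappa+1)$. Now apply Lemma~\ref{lem:reduction}.\qed
\end{proof}

\begin{theorem}\label{thm:exp}
For every sufficiently large fixed $r$, the maximum of $N(S)$ over all endings $S$ of depth at most $r$ on $n$ channels is $2^{\Theta(n)}$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $s\le rn/2$. For the lower bound, take digits $y_1,\ldots,y_q$ modulo $6$, and encode the values $0,\ldots,5$ by the words $000$, $001$, $011$, $111$, $110$, $100$. Two of these words differ in one bit exactly when the digits differ by $\pm1$. Require that
\[
d_i=y_{i+1}-2y_i\in\{-1,0,1\}\pmod 6\qquad(1\le i<q).
\]
This gives a formula of bandwidth at most $6$ on $3q$ variables. Start with all digits $0$, and let the target be the middle bit of $y_1$.

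The distance is finite. To see this, we show by downward induction on $i$ that $y_i$ can be increased by $1$, keeping the constraints on $d_i,\ldots,d_{q-1}$, by flips that change only later digits except in the last step. This is trivial for $i=q$. For $i<q$, increase $y_{i+1}$ until $d_i=1$, and then increase $y_i$, which makes $d_i=-1$. Increasing $y_1$ twice reaches the target.

Now follow any flip sequence from the start, regarding the digits as integers that begin at $0$ and change by $\pm1$. A step changes $d_i$ by at most $2$, so $d_i$ stays in $\{-1,0,1\}$ as an integer. Thus $|y_{i+1}|-1\ge2(|y_i|-1)$ throughout. When the target is true we have $|y_1|\ge2$, and hence $|y_q|>2^{q-1}$. So the distance exceeds $2^{q-1}$.

Lemma~\ref{lem:reduction} yields a live network $S$ of constant depth on $O(q)$ channels with $\delta(S)>2^{q-1}$. Given a large $n$, choose $q=\Omega(n)$ such that $S$ has at most $n$ channels, and add idle channels to make this exactly $n$. By Theorem~\ref{thm:main}, the result is an ending with $N(S)\ge2^{q/2}$.\qed
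\end{proof}

\section{Conclusion}

Up to idle channels, the suffixes of non-redundant sorting networks are exactly the live networks. This criterion implies the block theorem, agrees with the known conditions for two layers, and is strictly stronger from three layers on. Its consequence for cones is easy to check and applies to any fixed number of channels. For instance, Corollary~\ref{cor:span} supplies unit clauses for about $\log_2n$ final layers in a SAT search for non-redundant networks. We have not measured their effect on solvers.

The prefixes we construct are not designed to have optimal depth or size, and we have not characterized the suffixes that occur without any idle channels; Theorem~\ref{thm:exp} shows that these form a strictly smaller class. It also remains to find the least number of layers at which recognizing endings becomes hard.

\end{document}
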